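# Quantum queries cannot replace adaptivity in testing monotonicity of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\colon\{-1,1\}^n\to\{-1,1\}$ be promised to be a halfspace, and fix any $\varepsilon\in(0,1/2)$. We show that testing whether $f$ is monotone or $\varepsilon$-far from monotone in $r$ rounds of parallel queries takes $n^{1/(2r)}$ queries, up to $\mathrm{polylog}(n)$ factors, for every $r$ and for both classical and quantum algorithms. The upper bound is classical with one-sided error, and the lower bound is quantum with two-sided error. In particular, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for polylogarithmic query complexity, non-adaptive quantum testers need $\tilde\Omega(\sqrt n)$ queries, and adaptive quantum testers need $\Omega(\log n)$.

## 1 Introduction

The classical query complexity of testing whether a Boolean function is monotone [GGL+00] is now nearly known. The non-adaptive tester of [KMS18] makes $\tilde O(\sqrt n/\varepsilon^2)$ queries. Following [BB16, CWX17], it was shown in [CCCPS25] that for every $c>0$, even adaptive testers need $\Omega(n^{1/2-c})$ queries at some constant distance $\varepsilon(c)$. Quantum algorithms do better: $\tilde O(n^{1/4})$ queries suffice for constant $\varepsilon$ [BB15].

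The picture changes when the input is promised to be a halfspace, or *linear threshold function* (LTF). Non-adaptive classical testers still need $\Omega(n^{1/2-c})$ queries at some distance $\varepsilon(c)$ [CDST15]. However, Chen, Servedio, Tan and Waingarten [CSTW17], extending a result of [BB16] for regular LTFs, gave an adaptive tester with only $\mathrm{poly}(\log n,1/\varepsilon)$ queries.

**Can superposition do the work of adaptivity?** There are reasons to expect that it can. One quantum query prepares the state $\sum_S\hat f(S)|S\rangle$, and an LTF is far from monotone exactly when its degree-1 Fourier coefficients have a substantial negative part (Lemma 3.5). There is also a precedent. Testing $k$-juntas non-adaptively takes $\tilde\Omega(k^{3/2})$ classical queries [CSTWX17], but only $O(k)$ quantum ones [AS07].

We show that for LTF monotonicity it cannot, at any level of adaptivity. Call an algorithm an *$\varepsilon$-tester* if it accepts every monotone LTF, and rejects every LTF that is $\varepsilon$-far from monotone, each with probability at least $2/3$. A *round* is a batch of queries made in parallel, so a non-adaptive algorithm has one round.

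**Theorem 1 (Main).** *Let $C_0=11^4$. For every $\varepsilon\in(0,1/2)$ there is a constant $c_\varepsilon$ such that the following holds for all sufficiently large $n$ and all $r$. If an $r$-round quantum $\varepsilon$-tester makes $q_j\ge1$ queries in round $j$, then*
$$\prod_{j=1}^r (C_0\,q_j)\ \ge\ \frac{\sqrt n}{(\log n)^{c_\varepsilon}}.$$

Up to a polylogarithmic factor in each round, every schedule allowed by this inequality can be achieved classically.

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$, and let $q_1,\dots,q_r$ be positive integers with $\prod_j q_j\ge\sqrt n$. There is a classical $r$-round $\varepsilon$-tester that makes at most $q_j\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries in round $j$ and never rejects a monotone function.*

**Corollary 3.** *Fix $\varepsilon\in(0,1/2)$. The following hold for both classical and quantum $\varepsilon$-testers.*

1. *For every $r\geq 1$, the query complexity with at most $r$ rounds is $n^{1/(2r)}$, up to $\mathrm{polylog}(n)$ factors that do not depend on $r$.*
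2. *For $\mathrm{polylog}(n)$ queries, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient.*
3. *With no limit on rounds, $\Omega(\log n)$ queries are necessary.*

Even for one classical round, Theorem 1 strengthens [CDST15]. It replaces $n^{1/2-c}$ by $\tilde\Omega(\sqrt n)$, and it holds at every fixed distance below $1/2$. Together with [KMS18], it also shows that non-adaptive quantum monotonicity testing of *arbitrary* Boolean functions has complexity $\tilde\Theta(\sqrt n)$ at constant distance. Thus the quantum speedup of [BB15] requires adaptivity. We do not determine the polylogarithmic factors in these bounds.

### 1.1 Overview of the lower bound

We take $f(x)=\mathrm{sign}(w\cdot x-\theta)$ with independent random weights and a random threshold $\theta\in[0,\Lambda]$, where $\Lambda=\sqrt n/\log n$. The proof has three steps.

**The threshold is hard to locate.** Fix $w$ and view the algorithm's state as a function of $\theta$. We measure how quickly this function varies by a fractional smoothness norm. Unitaries preserve the norm, and a round of $q$ queries multiplies it by $O(q^{1/4})$. It follows that little amplitude is ever placed on points with $|w\cdot x-\theta|\ll\Lambda/\prod_j(C_0q_j)$.

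**The oracle can be made analytic.** For $\lambda$ below this scale, we may therefore replace the phase $\mathrm{sign}(w\cdot x-\theta)$ by $\tanh((w\cdot x-\theta)/\lambda)$. The new operator is not unitary. But $\tanh$ maps a complex strip into the unit disk, so the operator is a contraction even when one weight is moved off the real axis. Hence the acceptance probability becomes a bounded analytic function of each weight. Its derivative bounds *do not depend on the number of queries*.

**All moments can be matched.** We construct a non-negative weight distribution and a second one whose second moment comes almost entirely from negative values. All their moments agree, and a replacement argument shows that the analytic function cannot separate them when $\lambda=\mathrm{polylog}(n)$.

### 1.2 Overview of the algorithm

A random restriction that leaves a $p$-fraction of the variables free leaves an LTF far from constant with probability $O(\sqrt p)$. This suggests that one round of about $q$ trials can reduce the number of free variables by a factor of $q^2$. Our algorithm grows a tree of such restrictions, one level per round, and discards the nodes on which $f$ looks constant.

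If $f$ is far from monotone, then at a suitable density $p$, roughly a $\sqrt p$-fraction of all restrictions are *useful*. A useful restriction either has one large negative degree-1 coefficient, or is far from monotone and has few variables. In either case one more round finds a violation. We show that the ancestors of useful restrictions are rarely discarded, and a second-moment argument shows that the tree reaches one. No regularity of the weights is needed.

### 1.3 Relation to previous work

Moment-matched random weights were used for this problem in [CST14], and combined with Lindeberg replacement in [CDST15]. A related construction for testing an orthant in Gaussian noise appears in [BCG18]. These works match finitely many moments, whereas we adapt Stieltjes's example of a function whose moments all vanish [Sti94]. Smooth approximations that depend only mildly on the number of halfspaces are also central to [HKM12].

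The first step of our lower bound is a form of the quantum lower bound for ordered search [Amb99, HNS02], in the parallel model of [JMW17]. It rests on the classical fact that step functions are multipliers on spaces of smoothness below $1/2$ (see [Str67]). We prove the version we need. The oracle replacement is a hybrid argument as in [BBBV97]. For the different task of learning the majority of $k$ unknown variables, a quantum bound of $\Theta(\log k)$ was recently obtained in [KNW26].

Our algorithm takes the idea of successive restrictions from [RS15, CSTW17], and its branching resembles the "go with the winners" method [AV94]. Round-limited testing was formalized in [CG17], which asked for a single property with a hierarchy of round complexities. A first example was given in [BC18]. Corollary 3 gives a natural promise problem with a polynomial gap at every constant level, even between $r$ quantum rounds and $r+1$ classical ones.

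### 1.4 Organization

Section 2 gives background, and Section 3 proves the facts about LTFs that we need. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and Corollary 3.

## 2 Background

Throughout, $n\ge2$, logarithms are base 2, and $\mathrm{sign}(0)=1$. Distances are under the uniform distribution, and $f$ is *$\varepsilon$-far from monotone* if $\mathrm{dist}(f,\mathrm{Mono})>\varepsilon$.

### 2.1 LTFs, Fourier coefficients and restrictions

We write $f_{w,\theta}(x)=\mathrm{sign}(w\cdot x-\theta)$. The vectors $w_P$ and $w_N$ keep the non-negative and the negative entries of $w$, respectively, and are zero elsewhere.

Let $\hat f(i)=\mathbf E[f(x)x_i]$. For an LTF, $|\hat f(i)|$ is the fraction of edges in direction $i$ on which $f$ changes value. All these edges violate monotonicity if $\hat f(i)<0$. We write $\nu_2(f)$ and $\nu_\infty(f)$ for the $\ell_2$ and $\ell_\infty$ norms of the vector $(\max\{-\hat f(i),0\})_i$. By Parseval,
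$$\nu_\infty(f)\le\nu_2(f)\le\sqrt{\mathrm{Var}(f)}\le1.$$

A restriction $\rho\sim\mathcal R_p$ leaves each variable free independently with probability $p$ and fixes the others uniformly. The restricted function $f_\rho$ is an LTF if $f$ is. Conditioned on the set $S$ of free variables, $\mathbf E[\widehat{f_\rho}(i)]=\hat f(i)$ for each $i\in S$.

### 2.2 Quantum algorithms with few rounds

A query is the map $|x,c\rangle\mapsto f(x)^c|x,c\rangle$, where $c\in\{0,1\}$. This is equivalent to the usual bit-flip oracle. An $r$-round algorithm starts from a unit vector $\psi_0$ in a finite-dimensional space $\mathcal H$ and computes
$$\psi_j=U_jD_j\psi_{j-1},\qquad j=1,\dots,r.$$
Here $U_j$ is a fixed unitary, and $D_j$ applies the query map to $q_j$ registers. The acceptance probability is $\|\Pi\psi_r\|^2$ for a fixed orthogonal projection $\Pi$.

The operator $D_j$ is diagonal, and each of its entries is a product of at most $q_j$ values of $f$. Randomness and intermediate measurements can be simulated in this model, so it includes classical algorithms.

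### 2.3 Useful results from prior work

**Theorem 2.1** ([KMS18]). *There is a non-adaptive algorithm making $\tilde O(\sqrt n/\varepsilon^2)$ queries that always accepts a monotone $f\colon\{-1,1\}^n\to\{-1,1\}$, and rejects an $f$ that is $\varepsilon$-far from monotone with probability at least $0.99$.*

**Lemma 2.2** ([CSTW17, Section 3.1]). $\mathrm{dist}(f_{w,\theta},\mathrm{Mono})=\mathrm{dist}(f_{w,\theta},f_{w_P,\theta})$.

**Theorem 2.3** ([Erd45]). *If $|a_1|,\dots,|a_N|\ge a>0$ and $x\in\{-1,1\}^N$ is uniform, then $\sum_i a_ix_i$ lies in any given half-open interval of length $2a$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.*

We also use standard facts about $Z=a\cdot x$ for a unit vector $a$. Hoeffding's inequality gives $\Pr[Z\ge t]\le e^{-t^2/2}$ for $t\geq 0$. Since $\mathbf E Z^4\le3$, Hölder's inequality gives $\mathbf E|Z|\ge1/\sqrt3$, and the Paley–Zygmund inequality gives $\Pr[|Z|\ge1/2]\ge3/16$.

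## 3 Structural results about LTFs

Section 3.1 is used in the lower bound, and Sections 3.2 and 3.3 in the algorithm.

### 3.1 Monotone and far-from-monotone weights with the same moments

For a real random variable $v$, let $\beta(v)=\mathbf E[v^2\mathbf 1_{v<0}]/\mathbf E[v^2]$.

**Lemma 3.1.** *For every integer $\alpha\ge3$ there are random variables $u\ge0$ and $v$, and a constant $A_\alpha$, such that for all integers $k\ge1$,*
$$\mathbf Eu^k=\mathbf Ev^k\qquad\text{and}\qquad\mathbf E|u|^k+\mathbf E|v|^k\le(A_\alpha k)^{\alpha k}.$$
*Moreover, $\cos(\pi/\alpha)^{3\alpha}\le\beta(v)<1$.*

*Proof.* Define
$$h(t)=\begin{cases}\exp(-|t|^{1/\alpha}),&t<0,\\ \mathrm{Re}\,\exp(-e^{i\pi/\alpha}t^{1/\alpha}),&t\ge0.\end{cases}$$
Let $m_k=\alpha\,\Gamma(\alpha(k+1))$. For $\mathrm{Re}\,z>0$, the substitution $t=s^\alpha$ gives
$$\int_0^\infty t^k\exp(-zt^{1/\alpha})\,dt=m_k\,z^{-\alpha(k+1)}.\tag{1}$$
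So $t^kh(t)$ has integral $(-1)^km_k$ over the negative axis and $(-1)^{k+1}m_k$ over the positive axis. Hence $\int t^kh=0$ for all $k\ge0$.

Let $J=\frac12\int|h|$. Give $u$ the density $\max\{-h,0\}/J$ and $v$ the density $\max\{h,0\}/J$. These are probability densities with equal moments, and $u\ge0$ because $h>0$ on the negative axis.

Put $c=\cos(\pi/\alpha)\ge1/2$, so that $|h(t)|\le\exp(-c|t|^{1/\alpha})$. By (1),
$$\mathbf E|u|^k+\mathbf E|v|^k\le2m_kc^{-\alpha(k+1)}/J\le(A_\alpha k)^{\alpha k}$$
for a suitable $A_\alpha$. Also $\mathbf E[v^2\mathbf 1_{v<0}]=m_2/J$, while $\mathbf Ev^2=\mathbf Eu^2\le m_2c^{-3\alpha}/J$. This gives the lower bound on $\beta(v)$. Finally, $\beta(v)<1$ because $h(t)>0$ for small positive $t$. ∎

**Lemma 3.2.** *Let $v$ have finite second moment and $\beta=\beta(v)\in(0,1)$. Let $w_1,\dots,w_n$ be independent copies of $v$. As $n\to\infty$,*
$$\mathrm{dist}(f_{w,\theta},\mathrm{Mono})\to\tfrac1\pi\arcsin\sqrt\beta$$
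*in probability, uniformly over $\theta\in[0,\sqrt n/\log n]$.*

*Proof.* Let $\sigma^2=\mathbf Ev^2$, and take the weights from one infinite independent sequence. Almost surely,
$$\|w_P\|^2/n\to(1-\beta)\sigma^2,\qquad\|w_N\|^2/n\to\beta\sigma^2,\qquad\max_{i\le n}|w_i|/\sqrt n\to0.$$
Fix such a sequence, and any thresholds $\theta_n=o(\sqrt n)$. By the Berry–Esseen theorem, the pair $(w_P\cdot x-\theta_n,\ w_N\cdot x)/(\sigma\sqrt n)$ converges in distribution to independent centered Gaussians $(G_1,G_2)$ with variances $1-\beta$ and $\beta$. By Lemma 2.2, the distance tends to
$$\Pr[\mathrm{sign}(G_1)\ne\mathrm{sign}(G_1+G_2)]=\tfrac1\pi\arccos\sqrt{1-\beta}=\tfrac1\pi\arcsin\sqrt\beta.\qquad∎$$

### 3.2 The variance of a randomly restricted LTF

In this subsection $f$ is an LTF and $p=1/m$ for a positive integer $m$. The first lemma comes from the usual proof of Peres's theorem [Per04], keeping track of the variance.

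**Lemma 3.3.** $\mathbf E_{\rho\sim\mathcal R_p}[\mathrm{Var}(f_\rho)]\le\sqrt{2p\,\mathrm{Var}(f)}$.

*Proof.* The left side is $2\Pr[f(x)\ne f(x')]$, where $x$ is uniform and $x'$ flips each bit of $x$ independently with probability $1/(2m)$.

Choose a uniform map $\phi\colon[n]\to[2m]$ and a uniform $z\in\{-1,1\}^n$. Then $g(y)=f(z_1y_{\phi(1)},\dots,z_ny_{\phi(n)})$ is an LTF, and $\mathbf E|\hat g(j)|=\Pr[f(x)\ne f(x')]$ for each $j\in[2m]$. By Cauchy–Schwarz, $\sum_j|\hat g(j)|\le\sqrt{2m\,\mathrm{Var}(g)}$. The mean of $g$ has expectation $\mathbf Ef$, so $\mathbf E\,\mathrm{Var}(g)\le\mathrm{Var}(f)$. Jensen's inequality now gives $\Pr[f(x)\ne f(x')]\le\sqrt{\mathrm{Var}(f)/(2m)}$. ∎

The next lemma says that restrictions of small variance contribute little in total. See [CSS18] for a related refinement of Peres's theorem.

**Lemma 3.4.** *For $t\in(0,1]$,*
$$\mathbf E_{\rho\sim\mathcal R_p}\Big[\min\big\{\sqrt{\mathrm{Var}(f_\rho)},\,t\big\}\Big]=O\big(t\sqrt{p\log(2/t)}\big).$$

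*Proof.* Let $f=f_{w,\theta}$. Generate $\rho$ by placing each variable in one of $m$ blocks at random and leaving a uniformly chosen block free. Condition on the partition, and number the blocks so that the Euclidean norms of their weights satisfy $\sigma_1\ge\dots\ge\sigma_m$.

Suppose block $j$ is free. We may assume $\sigma_j>0$, since otherwise $f_\rho$ is constant. Let $Y_l$ be the contribution of block $l$ to $w\cdot x$, and let $Y=\sum_{l\ne j}Y_l-\theta$.

Let $N$ count the indices $l<j$ with $|Y_l|\ge\sigma_j/2$. Then $N$ stochastically dominates $\mathrm{Bin}(j-1,3/16)$, so $\mathbf E[1/(N+1)]\le16/(3j)$. Given their absolute values, the nonzero $Y_l$ have independent uniform signs. By Theorem 2.3 and Jensen's inequality, $Y$ lies in any given half-open interval of length $\sigma_j$ with probability at most $3/\sqrt j$.

Hoeffding's inequality gives $\mathrm{Var}(f_\rho)\le4\exp(-Y^2/(2\sigma_j^2))$. Splitting according to $k=\lfloor|Y|/\sigma_j\rfloor$ bounds the conditional expectation by
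$$\frac6{\sqrt j}\sum_{k\ge0}\min\{2e^{-k^2/4},t\}=O\Big(t\sqrt{\log(2/t)/j}\Big).$$
Now average over $j$, using $\frac1m\sum_{j\le m}j^{-1/2}\le2\sqrt p$. ∎

### 3.3 Non-monotonicity survives in many restrictions

**Lemma 3.5.** *Every LTF $f$ satisfies $\mathrm{dist}(f,\mathrm{Mono})\le\nu_2(f)\le2\sqrt{\mathrm{dist}(f,\mathrm{Mono})}$.*

*Proof.* A monotone $g$ has $\hat g(i)\ge0$ for all $i$. Hence $\nu_2(f)^2\le\mathbf E(f-g)^2=4\,\mathrm{dist}(f,g)$, which is the upper bound.

For the lower bound, let $f=f_{w,\theta}$, where we may assume $w_N\ne0$. Put $g=f_{w_P,\theta}$ and $Z=w_N\cdot x/\|w_N\|$. Then $\mathbf E[gZ]=0$, and $f-g$ has the sign of $Z$ whenever it is nonzero. Therefore
$$\nu_2(f)\ge\mathbf E[fZ]=2\,\mathbf E\big[|Z|\,\mathbf 1_{f\ne g}\big].$$
Given $w_P\cdot x$, the event $f\ne g$ has the form $\{Z>t\}$ with $t\ge0$, or $\{Z\le t\}$ with $t<0$. The conditional mean of $|Z|$ on such a tail is at least $\mathbf E|Z|\ge1/\sqrt3$. Thus $\nu_2(f)\ge\mathrm{dist}(f,g)$, and $g$ is monotone. ∎

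For the rest of the paper, let $c_1>0$ be a sufficiently small absolute constant, and set
$$\kappa=\frac{\varepsilon^2}{6\log(8n/\varepsilon)},\qquad\gamma=c_1\kappa^2,\qquad K=\lceil\gamma^{-9}\rceil.\tag{2}$$
Note that $\log n\le\gamma^{-1/2}$.

**Lemma 3.6.** *Let $f$ be an LTF that is $\varepsilon$-far from monotone, and let $L\ge0$ be an integer. At least one of the following holds.*

*(a) For $\ell=L$ and $\rho\sim\mathcal R_{4^{-\ell}}$, we have $\Pr[\nu_2(f_\rho)\ge\gamma]\ge2\gamma\,2^{-\ell}$.*

*(b) For some integer $0\le\ell<L$ and $\rho\sim\mathcal R_{4^{-\ell}}$, we have $\Pr[\nu_\infty(f_\rho)\ge\gamma]\ge2\gamma\,2^{-\ell}$.*

*Proof.* By Lemma 3.5, $\nu_2(f)^2\ge\varepsilon^2$. Coefficients of magnitude below $\varepsilon/(2\sqrt n)$ contribute at most $\varepsilon^2/4$, and the others fall into at most $\log(8n/\varepsilon)$ dyadic ranges. So for some $s\in\{1,\frac12,\frac14,\dots\}$, the set $I=\{i:s\le-\hat f(i)<2s\}$ satisfies $|I|s^2\ge\kappa$.

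For $\rho\sim\mathcal R_p$ with free set $S$, let $X=|I\cap S|$. Both $\nu_2$ and $\nu_\infty$ are convex functions of the degree-1 coefficients, so
$$\mathbf E[\nu_2(f_\rho)\mid S]\ge s\sqrt X,\qquad\mathbf E[\nu_\infty(f_\rho)\mid S]\ge s\,\mathbf 1_{X\ge1}.$$

**Case 1: $s\le2^{-L}$.** Take $p=4^{-L}$ and $\nu=\nu_2$. Then $\mu=\mathbf EX=p|I|\ge\kappa$. Hölder's inequality gives $\mathbf E\sqrt X\ge\mu^{3/2}/(\mathbf EX^2)^{1/2}\ge\mu/\sqrt{1+\mu}$. Hence
$$\mathbf E\,\nu(f_\rho)\ge s\sqrt\mu\cdot\sqrt{\mu/(1+\mu)}\ge\sqrt{p\kappa}\cdot\sqrt{\kappa/2}\ge\kappa\sqrt p/2.$$

**Case 2: $s>2^{-L}$.** Take $p=s^2$ and $\nu=\nu_\infty$. Then $\Pr[X\ge1]\ge1-e^{-\kappa}\ge\kappa/2$, so again $\mathbf E\,\nu(f_\rho)\ge\kappa\sqrt p/2$.

In both cases $\nu(f_\rho)\le\mathbf 1_{\nu(f_\rho)\ge\gamma}+\min\{\sqrt{\mathrm{Var}(f_\rho)},\gamma\}$. By Lemma 3.4 and (2),
$$\Pr[\nu(f_\rho)\ge\gamma]\ge\Big(\kappa/2-O\big(\gamma\sqrt{\log(2/\gamma)}\big)\Big)\sqrt p\ge2\gamma\sqrt p.\qquad∎$$

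## 4 The quantum lower bound

Fix an $r$-round quantum algorithm with $q_j\ge1$ queries in round $j$, and fix $\Lambda>0$. Let $Q_j=\prod_{l\le j}(C_0q_l)$ and $Q=Q_r$. For $w\in\mathbb R^n$, let $F(w)$ be the probability that the algorithm accepts $f_{w,\theta}$ when $\theta$ is uniform in $[0,\Lambda]$. Most of this section is devoted to the following statement.

**Proposition 4.1.** *For every $\lambda>0$ there is a smooth function $\tilde F\colon\mathbb R^n\to[0,1]$ such that for all $w\in\mathbb R^n$, $i\in[n]$ and $k\ge1$,*
$$|F(w)-\tilde F(w)|\le3(\lambda Q/\Lambda)^{1/4}\qquad\text{and}\qquad|\partial_i^k\tilde F(w)|\le k!\,(2/\lambda)^k.$$

### 4.1 The state as a function of the threshold

For a square-integrable $\Psi\colon\mathbb R\to\mathcal H$, write $\Psi_a$ for its coordinate at the basis state $a$. Let $\|\Psi\|^2=\sum_a\int|\Psi_a|^2$ and $(T_h\Psi)(\theta)=\Psi(\theta+h)$. Define the *roughness* of $\Psi$ as
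$$R(\Psi)=\sup_{h>0}\ h^{-1/4}\,\|T_h\Psi-\Psi\|.$$
A function of low roughness cannot concentrate on small sets, even if each coordinate has its own set.

**Lemma 4.2.** *If each set $E_a\subseteq\mathbb R$ has measure at most $\eta>0$, then*
$$\|\Psi\|_E:=\Big(\sum_a\int_{E_a}|\Psi_a|^2\Big)^{1/2}\le5\,\eta^{1/4}R(\Psi).$$

*Proof.* Let $M_H=\frac1H\int_0^HT_h\,dh$. For any $\Phi$, Cauchy–Schwarz gives $|(M_H\Phi)_a(\theta)|^2\le\frac1H\int|\Phi_a|^2$. Therefore
$$\|M_H\Phi\|_E\le\sqrt{\eta/H}\,\|\Phi\|.$$
In particular, $\|M_H\Psi\|_E\to0$ as $H\to\infty$. Since $M_H-M_{2H}=\frac12M_H(I-T_H)$, we also get
$$\|(M_H-M_{2H})\Psi\|_E\le\tfrac12\sqrt{\eta/H}\,H^{1/4}R(\Psi).$$
Finally, $\|\Psi-M_\eta\Psi\|_E\le\|\Psi-M_\eta\Psi\|\le\eta^{1/4}R(\Psi)$. Telescoping over $H=\eta,2\eta,4\eta,\dots$ gives
$$\|\Psi\|_E\le\Big(1+\tfrac12\sum_{k\ge0}2^{-k/4}\Big)\eta^{1/4}R(\Psi)\le5\eta^{1/4}R(\Psi).\qquad∎$$

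Now fix $w$. Let $\psi_j(\theta)$ be the state after round $j$ on input $f_{w,\theta}$, and put
$$\Psi_j(\theta)=\Lambda^{-1/2}\,\mathbf 1_{[0,\Lambda]}(\theta)\,\psi_j(\theta).$$
Then $\|\Psi_j\|=1$ and $F(w)=\|\Pi\Psi_r\|^2$. Also $\Psi_j=U_jD_j\Psi_{j-1}$, where $D_j$ is now a function of $\theta$.

**Lemma 4.3.** $R(\Psi_j)\le2(Q_j/\Lambda)^{1/4}$ *for $0\le j\le r$.*

*Proof.* The case $j=0$ follows from $\|T_h\Psi_0-\Psi_0\|^2=2\min\{h/\Lambda,1\}\le2\sqrt{h/\Lambda}$.

For the inductive step, write $D=D_j$ and $\Psi=\Psi_{j-1}$. The unitary $U_j$ does not change roughness, and
$$T_h(D\Psi)-D\Psi=(T_hD)(T_h\Psi-\Psi)+(T_hD-D)\Psi.$$
The first term has norm at most $h^{1/4}R(\Psi)$.

Each diagonal entry of $D$ is a $\pm1$-valued function of $\theta$ with at most $q_j$ jumps. So each diagonal entry of $T_hD-D$ has magnitude at most 2 and vanishes outside a set of measure at most $q_jh$. By Lemma 4.2, the second term has norm at most $10(q_jh)^{1/4}R(\Psi)$. Thus
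$$R(\Psi_j)\le11q_j^{1/4}R(\Psi_{j-1})=(C_0q_j)^{1/4}R(\Psi_{j-1}).\qquad∎$$

### 4.2 An analytic substitute for the oracle

Obtain $\tilde D_j$ from $D_j$ by replacing every factor $\mathrm{sign}(w\cdot x-\theta)$ with $\tanh((w\cdot x-\theta)/\lambda)$. Define $\tilde\psi_j$ and $\tilde\Psi_j$ as before, using these operators, and let $\tilde F(w)=\|\Pi\tilde\Psi_r\|^2$. Each $\tilde D_j$ is a contraction, so $\tilde F(w)\in[0,1]$. The next two lemmas prove Proposition 4.1.

**Lemma 4.4.** $|F(w)-\tilde F(w)|\le3(\lambda Q/\Lambda)^{1/4}$.

*Proof.* Let $e_a(\theta)\in[0,1]$ be the magnitude of the $a$-th diagonal entry of $D_j-\tilde D_j$. With $x$ ranging over the at most $q_j$ points queried in basis state $a$,
$$e_a(\theta)=1-\prod_x\tanh\big(|w\cdot x-\theta|/\lambda\big)\le\sum_x2e^{-2|w\cdot x-\theta|/\lambda}.$$
Hence $\int e_a\le2q_j\lambda$, and the set $\{e_a>t\}$ has measure at most $2q_j\lambda/t$. Writing $\Psi=\Psi_{j-1}$ and applying Lemma 4.2,
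$$\begin{aligned}\|(D_j-\tilde D_j)\Psi\|^2&=\int_0^12t\sum_a\int_{\{e_a>t\}}|\Psi_a(\theta)|^2\,d\theta\,dt\\&\le R(\Psi)^2\int_0^150\,t\sqrt{2q_j\lambda/t}\;dt\ \le\ 49\sqrt{q_j\lambda}\,R(\Psi)^2.\end{aligned}$$
By Lemma 4.3, $\|(D_j-\tilde D_j)\Psi_{j-1}\|\le\frac{14}{11}(\lambda Q_j/\Lambda)^{1/4}$. Next,
$$\Psi_j-\tilde\Psi_j=U_j\big[(D_j-\tilde D_j)\Psi_{j-1}+\tilde D_j(\Psi_{j-1}-\tilde\Psi_{j-1})\big].$$
Since $\tilde D_j$ is a contraction, the errors from the rounds at most add. Since $Q_j^{1/4}\ge11\,Q_{j-1}^{1/4}$, we obtain
$$\|\Psi_r-\tilde\Psi_r\|\le\tfrac{14}{11}\cdot\tfrac{11}{10}\,(\lambda Q/\Lambda)^{1/4}.$$
The lemma follows from $|F(w)-\tilde F(w)|\le2\|\Psi_r-\tilde\Psi_r\|$. ∎

**Lemma 4.5.** $|\partial_i^k\tilde F(w)|\le k!\,(2/\lambda)^k$.

*Proof.* For real $s,t$ with $|t|\le\pi/4$,
$$\big|\tanh(s+\sqrt{-1}\,t)\big|^2=\frac{\cosh2s-\cos2t}{\cosh2s+\cos2t}\le1.$$
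Fix the other weights, and replace $w_i$ by a complex variable $z$ in the strip $|\mathrm{Im}\,z|<\pi\lambda/4$. As $|x_i|=1$, every argument of $\tanh$ has imaginary part of magnitude less than $\pi/4$. So each $\tilde D_j$ is holomorphic in $z$ and is still a contraction. Therefore $\tilde\psi_r(z,\theta)$ is holomorphic in $z$ and has norm at most 1.

Taking inner products to be conjugate-linear in the first argument, define
$$G(z)=\frac1\Lambda\int_0^\Lambda\big\langle\tilde\psi_r(\bar z,\theta),\ \Pi\,\tilde\psi_r(z,\theta)\big\rangle\,d\theta.$$
This function is holomorphic and bounded by 1 on the strip, and it agrees with $\tilde F$ for real $z$. Cauchy's estimate on the circle of radius $\lambda/2$ about $w_i$ gives the claim. ∎

### 4.3 Proof of Theorem 1

Let $u$ and $v$ be real random variables whose moments of order less than $k$ agree. Let $\mathbf u$ and $\mathbf v$ be vectors of $n$ independent copies of $u$ and $v$. Change $\mathbf u$ into $\mathbf v$ one coordinate at a time, and expand $\tilde F$ about 0 in the coordinate being changed. The Taylor terms of degree less than $k$ have equal expectations, and the remainder at $t$ is at most $(2|t|/\lambda)^k$ in magnitude. By Proposition 4.1,
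$$|\mathbf EF(\mathbf u)-\mathbf EF(\mathbf v)|\le6(\lambda Q/\Lambda)^{1/4}+n\,(2/\lambda)^k\big(\mathbf E|u|^k+\mathbf E|v|^k\big).\tag{3}$$

Now suppose the algorithm is an $\varepsilon$-tester, and set $\Lambda=\sqrt n/\log n$. Since $\cos(\pi/\alpha)^{3\alpha}\to1$ as $\alpha\to\infty$, we can fix $\alpha=\alpha(\varepsilon)$ so that the variables of Lemma 3.1 satisfy $\frac1\pi\arcsin\sqrt{\beta(v)}>\varepsilon$.

Every $f_{\mathbf u,\theta}$ is monotone, so $\mathbf EF(\mathbf u)\ge2/3$. By Lemma 3.2, $\mathbf EF(\mathbf v)\le1/3+o(1)$. Take
$$k=\lceil\log(100n)\rceil,\qquad\lambda=4(A_\alpha k)^\alpha.$$
The last term of (3) is then at most $n2^{-k}\le0.01$. Hence $\lambda Q/\Lambda=\Omega(1)$, that is, $Q=\Omega_\varepsilon(\sqrt n/\log^{\alpha+1}n)$. Theorem 1 follows with $c_\varepsilon=\alpha+2$. ∎

**Remark 4.6.** Take instead the weights of [CST14]: $u$ is uniform on $\{1,3\}$, and $v$ is $-1$ with probability $1/10$ and $7/3$ otherwise. Their first two moments agree, and $\beta(v)=1/50$. With $k=3$ and $\lambda$ a large constant times $n^{1/3}$, the same proof gives $Q=\Omega(n^{1/6}/\log n)$ for $\varepsilon=0.04$. So $\Omega(\log n)$ quantum queries are needed even under the promise $\max_i|w_i|\le3\|w\|/\sqrt n$. Under that promise, [BB16] test with $\log n+O_\varepsilon(1)$ classical queries. The quantum complexity of this regular case is therefore $\Theta(\log n)$ at $\varepsilon=0.04$.

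## 5 Detailed description of the algorithm

We first normalize the schedule. Round each $q_j$ up to a power of two, halve entries greater than 1 until their product is $2^{\lceil(\log n)/2\rceil}$, and skip the rounds with $q_j=1$. Now $r\le\log n$. If $r=1$, Theorem 2.1 proves Theorem 2, so assume $r\ge2$. Put
$$d=r-1,\qquad2^L=q_1\cdots q_d.$$
Then $2^L\le\sqrt n$ and $n4^{-L}\le q_r^2$. The parameters $\gamma$ and $K$ are as in (2).

### 5.1 Key properties of procedure `Grow-Tree`

> **Procedure** `Grow-Tree`$(f,b_1,\dots,b_d)$
>
> **Input:** Oracle access to $f$, and positive integers $b_1,\dots,b_d$.
>
> 1. The root is the restriction with all variables free. It is *live*.
> 2. In round $j=1,\dots,d$, give each live node of depth $j-1$ exactly $b_j$ children. Form each child by applying an independent restriction from $\mathcal R_{1/b_j^2}$ to the parent's free variables. Query $K$ independent uniform points in each child's subcube. The child is *live* if both values of $f$ appear.
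> 3. Return the live nodes of depth $d$. For each such $\rho$ and each free variable $i$, also return the average of $f(x)x_i$ over the $K$ points of $\rho$, as an estimate of $\widehat{f_\rho}(i)$.

For the analysis we generate the whole tree and its sample points, including the descendants of discarded nodes. A node *passes* if both values appear among its own points. So a non-root node is live exactly when it and all its non-root ancestors pass. A leaf is *accurate* if all its estimates are within $\gamma/4$ of the true coefficients.

Let $B_j=b_1\cdots b_j$ and $B=B_d$. There are $B_j$ nodes at depth $j$, each distributed as $\mathcal R_{1/B_j^2}$.

**Lemma 5.1.** *If $f$ is an LTF, the expected number of live nodes at each depth is at most $K$.*

*Proof.* Suppose the less likely value of $f_\rho$ has probability $\mu$. Then $\rho$ passes with probability at most $K\mu\le K\,\mathrm{Var}(f_\rho)/2$. By Lemma 3.3, a given node at depth $j\geq 1$ passes with probability at most $K/B_j$. ∎

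**Lemma 5.2.** *Let $f$ be an LTF. Let $\mathcal G$ be a set of restrictions such that $\mathrm{Var}(f_\rho)\ge\gamma^2$ for all $\rho\in\mathcal G$, and*
$$\Pr_{\rho\sim\mathcal R_{1/B^2}}[\rho\in\mathcal G]\ge\gamma/B.$$
*Then `Grow-Tree` returns an accurate member of $\mathcal G$ with probability at least $\gamma^3/(6d)$.*

*Proof.* Let $Z$ count the leaves that are live, accurate and in $\mathcal G$. Consider a fixed root-to-leaf path $\rho_0,\dots,\rho_d$. Given $\rho_j$, the leaf is a random restriction of $f_{\rho_j}$ with density $(B_j/B)^2$. By Markov's inequality and Lemma 3.3,
$$\Pr[\rho_d\in\mathcal G\mid\rho_j]\le\frac{B_j}{\gamma^2B}\sqrt{2\,\mathrm{Var}(f_{\rho_j})}.\tag{4}$$

**First moment.** Fix $j\geq 1$, and let $\mu\le1/2$ be the probability of the less likely value of $f_{\rho_j}$. Given $\rho_j$, this node fails to pass with probability $\mu^K+(1-\mu)^K\le(1-\mu)^{K-1}$, independently of $\rho_d$. Moreover,
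$$(1-\mu)^{K-1}\sqrt{\mathrm{Var}(f_{\rho_j})}=2\sqrt{\mu(1-\mu)^{2K-1}}\le\min\Big\{\sqrt{\mathrm{Var}(f_{\rho_j})},\ \sqrt{2/K}\Big\}.$$
Combining this with (4) and Lemma 3.4,
$$\Pr[\rho_d\in\mathcal G\text{ and }\rho_j\text{ does not pass}]=O\Big(\frac1{\gamma^2B}\sqrt{\frac{\log K}K}\Big).$$
Since $d\le\gamma^{-1/2}$ and $K=\lceil\gamma^{-9}\rceil$, these probabilities sum over $j$ to at most $\gamma/(4B)$.

Given $\rho_d$, Hoeffding's inequality shows that the leaf is inaccurate with probability at most $2ne^{-K\gamma^2/32}\le1/4$. So the leaf is counted by $Z$ with probability at least
$$\tfrac34\Pr[\rho_d\in\mathcal G]-\frac\gamma{4B}\ge\frac\gamma{2B}.$$
Thus $\mathbf EZ\ge\gamma/2$.

**Second moment.** Condition on the restrictions and sample points along the fixed path. These determine whether its leaf is counted. For $0\le j<d$, at most $B/B_j$ other leaves have $\rho_j$ as their last ancestor on this path. Under the conditioning, each of them is still a random restriction of $f_{\rho_j}$ with density $(B_j/B)^2$. By (4), the expected number of them in $\mathcal G$ is at most $\sqrt2/\gamma^2$. Summing over all choices of the fixed leaf,
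$$\mathbf EZ^2\le\big(1+\sqrt2\,d/\gamma^2\big)\,\mathbf EZ\le(3d/\gamma^2)\,\mathbf EZ.$$
Hence $\Pr[Z>0]\ge(\mathbf EZ)^2/\mathbf EZ^2\ge\gamma^3/(6d)$. ∎

### 5.2 The algorithm

> **Algorithm** `Test-in-Rounds`$(f,\varepsilon,q_1,\dots,q_r)$
>
> 1. **Rounds $1,\dots,d$.** For each $\ell=0,\dots,L$, choose powers of two $b_j\le q_j$ with $b_1\cdots b_d=2^\ell$. Run $\lceil30d/\gamma^3\rceil$ independent copies of `Grow-Tree`$(f,b_1,\dots,b_d)$. All copies, for all $\ell$, run in parallel.
> 2. **Round $r$.** For every returned restriction $\rho$, do both of the following in parallel.
>    - (a) If $\rho$ has at most $Kq_r^2$ free variables, run the tester of Theorem 2.1 on $f_\rho$ with distance parameter $\gamma^2/5$.
>    - (b) Choose the free variable $i$ with the least estimate of $\widehat{f_\rho}(i)$. Query both endpoints of $K$ random edges of the subcube in direction $i$.
> 3. Reject if a call in 2(a) rejects or an edge in 2(b) violates monotonicity. Otherwise accept.

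### 5.3 Final analysis of the algorithm

*Proof of Theorem 2.* Restrictions of a monotone function are monotone, so the algorithm never rejects a monotone $f$. Suppose that $f$ is an LTF that is $\varepsilon$-far from monotone, and apply Lemma 3.6.

**Case (a).** Let $\ell=L$, and let $\mathcal G$ consist of the restrictions that have $\nu_2(f_\rho)\ge\gamma$ and at most $Kq_r^2$ free variables. Under $\mathcal R_{4^{-L}}$, the number of free variables is binomial with mean at most $q_r^2$. By a Chernoff bound, it exceeds $Kq_r^2$ with probability at most $2^{-K}\le\gamma2^{-L}$. So $\mathcal G$ has probability at least $\gamma2^{-L}$. By Lemma 3.5, every $\rho\in\mathcal G$ has $\mathrm{dist}(f_\rho,\mathrm{Mono})\ge\gamma^2/4$. If such a $\rho$ is returned, Step 2(a) rejects with probability at least $0.99$.

**Case (b).** Take the $\ell$ given by the lemma, and let $\mathcal G=\{\rho:\nu_\infty(f_\rho)\ge\gamma\}$. If an accurate member of $\mathcal G$ is returned, the variable chosen in Step 2(b) has $\widehat{f_\rho}(i)\le-\gamma/2$. That step then finds a violation with probability at least $1-(1-\gamma/2)^K\ge0.99$.

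In both cases $\mathcal G$ satisfies the hypotheses of Lemma 5.2 with $B=2^\ell$. So some copy of `Grow-Tree` returns an accurate member of $\mathcal G$ with probability at least $1-e^{-5}>0.99$. The algorithm therefore rejects with probability at least $0.98$.

It remains to count queries. There are $\mathrm{poly}(\log n,1/\varepsilon)$ copies of `Grow-Tree`. By Lemma 5.1, each makes at most $K^2q_j$ queries in expectation in round $j\le d$, and returns at most $K$ restrictions in expectation. Each returned restriction costs $2K+\tilde O(\sqrt K\,q_r/\gamma^4)$ queries in round $r$. So the expected cost of round $j$ is at most $q_jW$, for a known $W=\mathrm{poly}(\log n,1/\varepsilon)$.

To make this a worst-case bound, stop and accept whenever a round $j$ would need more than $20r\,q_jW$ queries. By Markov's inequality and a union bound, this happens with probability at most $1/20$. The rejection probability stays above $2/3$, and $r\le\log n$, so the theorem follows. ∎

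*Proof of Corollary 3.* A tester with $q$ queries in at most $r$ rounds can be padded to have $q$ queries in each of $r$ rounds. Theorem 1 then gives
$$(C_0q)^r\ge\sqrt n/(\log n)^{c_\varepsilon},$$
which implies the lower bounds in parts 1 and 2. The same tester can be run in $q$ rounds of one query each. So $C_0^{\,q}\ge\sqrt n/(\log n)^{c_\varepsilon}$, which gives part 3.

For the upper bound in part 1, apply Theorem 2 with $r'=\min\{r,\lceil\log n\rceil\}$ rounds and $q_j=\lceil n^{1/(2r')}\rceil$. Taking $r=\lceil\log n/\log\log n\rceil$ gives the upper bound in part 2. ∎
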